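\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=1.0in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bd}{\operatorname{bdry}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On two theorems about subgradient projectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Wang, Wang and Xu characterized the points at which a subgradient
projector is continuous. They also gave conditions under which the
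Yamagishi--Yamada operator on the real line is a subgradient projector.

We give short, self-contained proofs of both theorems. The first proof replaces
weak convergence arguments by one scalar identity, and the second replaces
second derivatives by a monotonicity inequality. Both yield more than the
original statements. In particular, the Yamagishi--Yamada operator on the real
line is always a subgradient projector.
\end{abstract}

\noindent\textbf{Keywords:} convex function, Fr\'echet differentiability,
G\^ateaux differentiability, subgradient projector, Yamagishi--Yamada operator.

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\text{$f$ is a continuous convex function from a real Hilbert space $X$ to $\RR$,}}
\end{equation}
the set $C=\menge{x\in X}{f(x)\leq 0}$ is nonempty, and a subgradient
$s(x)\in\partial f(x)$ has been chosen at each $x\in X$. A point outside $C$ does
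not minimize $f$, so $s$ does not vanish there. The \emph{subgradient projector}
$G=G_f$ fixes the points of $C$ and is given elsewhere by
\begin{equation}\label{e:G}
\boxed{(\forall x\in X\smallsetminus C)\quad Gx=x-\frac{f(x)}{\|s(x)\|^2}s(x).}
\end{equation}

This operator drives Polyak's method \cite{Polyak}, and it is studied for its own
sake in \cite{BWWX}, \cite{BWWX2}, \cite{Pauwels} and \cite{Xu}. The paper
\cite{BWWX} by Bauschke, Wang, Wang and Xu contains two
theorems.\footnote{We use the numbering of the arXiv version of March 2014.}
Theorem~5.6 there relates continuity of $G$ to differentiability of $f$, and
Theorem~11.1 realizes the operator of Yamagishi and Yamada \cite{YY} as a
subgradient projector when $X=\RR$.

\emph{Our purpose is to prove both theorems more simply and at full strength,
using only the subgradient inequality and one-variable calculus.}

Section~\ref{s:cont} treats continuity and Section~\ref{s:YY} treats the
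Yamagishi--Yamada operator. The two sections are independent. In each, a remark
after the theorem compares the proof with earlier work. References are given for
credit, and no proof depends on them. Our notation is that of \cite{BWWX};
``increasing'' is meant in the weak sense.

\section{Continuity of $G$ vs differentiability of $f$}
\label{s:cont}

The equivalence of (i)--(iii) below is \cite[Theorem~5.6]{BWWX}. Item~(iv) says
that it is enough to test (iii) in a single direction.

\begin{theorem}\label{t:cont}
For $\bar x\in X\smallsetminus C$ and $v=s(\bar x)$, these conditions are
equivalent:
\begin{enumerate}
\item $f$ has a Fr\'echet derivative at $\bar x$.
\item $Gx\to G\bar x$ as $x\to\bar x$.
\item $f$ has a G\^ateaux derivative at $\bar x$, and
$Gx\rightharpoonup G\bar x$ as $x\to\bar x$.
\item $t\mapsto f(\bar x+tv)$ is differentiable at $0$, and
$\scal{Gx}{v}\to\scal{G\bar x}{v}$ as $x\to\bar x$.
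\item $s(x)\to v$ as $x\to\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=\bar x+h$, with $h$ so small that $f(x)>0$, and define
$r\colon w\mapsto f(\bar x+w)-f(\bar x)-\scal{v}{w}$. Then $r$ is continuous and
$r\geq 0=r(0)$. Hence any derivative of $r$ at $0$, on $X$ or along a line, is
zero. The subgradient inequality at $x$ reads
\begin{equation}\label{e:sub}
(\forall k\in X)\quad \scal{s(x)-v}{k}\leq r(h+k)-r(h).
\end{equation}

``(i)$\Rightarrow$(v)'': The supremum of \eqref{e:sub} over $\|k\|=\|h\|$ gives
$\|h\|\,\|s(x)-v\|\leq\sup_{\|w\|\leq2\|h\|}r(w)=o(\|h\|)$.

``(v)$\Rightarrow$(i)'': The choice $k=-h$ gives
$0\leq r(h)\leq\scal{s(x)-v}{h}=o(\|h\|)$.

``(v)$\Leftrightarrow$(ii)'': By \eqref{e:G}, the continuous involution
$w\mapsto w/\|w\|^2$ of $X\smallsetminus\{0\}$ exchanges $s(x)$ and
$(x-Gx)/f(x)$.

Thus (i), (ii) and (v) are equivalent. Together they imply (iii), and (iii)
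implies (iv).

``(iv)$\Rightarrow$(v)'': The choice $k=\pm tv$ with $t>0$ gives
$\varlimsup_{x\to\bar x}\pm\scal{s(x)-v}{v}\leq r(\pm tv)/t$. Letting
$t\downarrow0$, we get $\scal{s(x)}{v}\to\|v\|^2$. Also
$\scal{x-Gx}{v}\to\scal{\bar x-G\bar x}{v}=f(\bar x)>0$. For $x$ near $\bar x$,
we may therefore pair \eqref{e:G} with $v$ and solve for $\|s(x)\|^2$:
\begin{equation}\label{e:key}
\|s(x)\|^2=\frac{f(x)\scal{s(x)}{v}}{\scal{x-Gx}{v}}\to\|v\|^2.
\end{equation}
Hence $\|s(x)-v\|^2=\|s(x)\|^2-2\scal{s(x)}{v}+\|v\|^2\to0$.
\end{proof}

\begin{remark}[earlier work]
The equivalence (i)$\Leftrightarrow$(v) is \v{S}mulyan's criterion, and our
estimates from \eqref{e:sub} are the usual ones (see, e.g.,
\cite[Chapter~2]{Phelps}). The passage between (v) and (ii) is as in \cite{BWWX};
see also Pauwels \cite[Section~3.1]{Pauwels}.

The simplification concerns (iii). In \cite[Lemma~5.5]{BWWX}, this condition is
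handled indirectly, by means of the Kadec--Klee property, weak lower
semicontinuity of the norm, a subsequence, and the G\^ateaux version of
\v{S}mulyan's criterion. Identity \eqref{e:key} makes that lemma unnecessary: it
computes $\|s(x)\|$ from scalar quantities whose limits are already known.
\end{remark}

Differentiability cannot be omitted from (iii) or (iv).

\begin{example}
Let $X=\ell^2(\NN)$, with unit vectors $e_0,e_1,\ldots$ For $x=(\xi_n)$, set
\begin{equation}
f_0(x)=2\xi_0,\qquad
f_n(x)=\big(1-\tfrac1n\big)\xi_0+|\xi_n|-\tfrac1{n^2}\quad(n\geq1),\qquad
f=1+\sup_{n\geq0}f_n.
\end{equation}
Then $0\notin C$ and $f$ has no G\^ateaux derivative at $0$, yet $G$ is
strong-to-weak continuous at $0$ for a suitable $s$.
\end{example}

\begin{proof}
The function $f$ is convex and $2$-Lipschitz, with $f(0)=1$ and $f(-2e_0)=0$.
Since $f_n(x)\to\xi_0$, both $e_0$ and $2e_0$ belong to $\partial f(0)$. The
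supremum is attained, because $f_n(x)\geq\xi_0$ for $n=0$ if $\xi_0\geq0$, and for
all large $n$ if $\xi_0<0$. At each $x$, pick a maximizing index $n$. Put
$s(x)=2e_0$ if $n=0$, and otherwise $s(x)=(1-\frac1n)e_0\pm e_n$, where
$\pm\xi_n=|\xi_n|$. No fixed $n\geq1$ is maximizing near $0$, as $f_n(0)<f_0(0)$.
Therefore $s(x)/\|s(x)\|^2\rightharpoonup e_0/2=s(0)/\|s(0)\|^2$ as $x\to0$.
\end{proof}

\section{The Yamagishi--Yamada operator}
\label{s:YY}

From now on, $L>0$, $\rho\geq0$, and
\begin{equation}
\boxed{\text{$X=\RR$, \ $f\geq-\rho$, \ and $f$ has an $L$-Lipschitz derivative.}}
\end{equation}
Put $\theta=(f')^2/(2L)-\rho$. The Yamagishi--Yamada operator $Z$ agrees with $G$
at every point where $f\leq0$ or $\theta\leq0$. At all other points,
\begin{equation}\label{e:Z}
\boxed{Zx=x-\frac{f(x)+\big(\sqrt{\theta(x)+\rho}-\sqrt\rho\,\big)^2}{f'(x)}.}
\end{equation}
Note that $\sqrt{\theta+\rho}=|f'|/\sqrt{2L}$ and that
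\begin{equation}\label{e:D}
D:=\menge{x\in\RR}{\theta(x)\leq0}=\menge{x\in\RR}{|f'(x)|\leq\sqrt{2L\rho}}.
\end{equation}
Substituting these into the definition gives the three-case formula for $Z$ with
which \cite[Theorem~11.1]{BWWX} begins. For the rest of that theorem, we work with
the gap and the gradient step,
\begin{equation}
\boxed{g=f-\theta\quad\text{and}\quad u=\Id-f'/L.}
\end{equation}
In these terms, two standard inequalities (see \cite[Lemma~1]{YY} and
\cite[Theorem~2.1.5]{Nesterov}) take the following form. We include their proofs.

\begin{fact}\label{f:std}
We have $g\geq0$, and $g(b)-g(a)\leq f'(b)\big(u(b)-u(a)\big)$ whenever $a\leq b$.
\end{fact}

\begin{proof}
Integrating the Lipschitz bound for $f'$ from $x$ to $u(x)$ gives
$-\rho\leq f(u(x))\leq f(x)-f'(x)^2/(2L)$, so $g(x)\geq0$. Next, let
$\delta=f'(b)-f'(a)\in[0,L(b-a)]$. Integrating
$f'(t)\leq f'(b)-(\delta-L(t-a))^+$ over $[a,b]$ gives
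$f(b)-f(a)\leq f'(b)(b-a)-\delta^2/(2L)$. Now subtract
$\theta(b)-\theta(a)=f'(b)\delta/L-\delta^2/(2L)$.
\end{proof}

The next result is \cite[Theorem~11.1]{BWWX} without the hypothesis that $f$ be
twice differentiable.

\begin{theorem}\label{t:YY}
The set $D$ is a closed interval containing $C$, so its complement consists of at
most two open half-lines. Suppose that $C\cap\bd D=\varnothing$. Define $y=f$ on
$D$, and on each of these half-lines $I$, with endpoint $d$, define
\begin{equation}\label{e:y}
y(x)=f(d)\,e^{q(x)-q(d)},\quad\text{where}\quad
q'(x)=\frac1{x-Zx}\ \text{ on } I\cup\{d\}.
\end{equation}
Then $y$ is convex and differentiable on $\RR$, and $G_y=Z$.
\end{theorem}

\begin{proof}
We have $C\subseteq D$ because $g\geq0$, and \eqref{e:D} is a closed interval
because $f'$ is continuous and increasing. By the symmetry $x\mapsto-x$, it
suffices to discuss $I=\left]d,+\infty\right[$. Then $f'(d)=\sqrt{2L\rho}$. The
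interval $J=I\cup\{d\}$ misses $C$, so $f>0$ and $f'>0$ on $J$. Formula
\eqref{e:Z} holds on all of $J$, since the square vanishes at $d$. Thus $\Id-Z$ is
continuous and positive on $J$, and \eqref{e:y} defines a positive function with
$y/y'=\Id-Z$.

\emph{$Z$ is increasing on $J$.} The square in \eqref{e:Z} equals
$(f')^2/L-\theta-f'\sqrt{2\rho/L}$, whence
\begin{equation}\label{e:Zug}
Z=u-\frac{g}{f'}+\sqrt{2\rho/L}\quad\text{on $J$.}
\end{equation}
For $a\leq b$ in $J$, Fact~\ref{f:std} and $0<f'(a)\leq f'(b)$ give
\begin{equation}\label{e:mono}
u(b)-\frac{g(b)}{f'(b)}\;\geq\;u(a)-\frac{g(a)}{f'(b)}\;\geq\;
u(a)-\frac{g(a)}{f'(a)}.
\end{equation}

\emph{$y$ lies above its tangents on $J$.} Let $a,x\in J$. The tangent at $a$ is
$\ell(x)=y(a)(x-Za)/(a-Za)$. If $x\leq Za$, then $\ell(x)\leq0<y(x)$. If $x>Za$,
then the monotonicity of $Z$ gives, for $x$ on either side of $a$,
\begin{equation}\label{e:tan}
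\ln\frac{y(x)}{y(a)}=\int_a^x\frac{dt}{t-Zt}\;\geq\;\int_a^x\frac{dt}{t-Za}
=\ln\frac{\ell(x)}{y(a)}.
\end{equation}

Hence $y$ is convex on $J$. At $d$ it has value $f(d)$ and slope
$f(d)/(d-Zd)=f'(d)$, so the pieces join to a differentiable convex function on
$\RR$. Finally, $G_y=G=Z$ on $D$, and $G_y=\Id-y/y'=Z$ outside $D$.
\end{proof}

\begin{remark}[earlier work]
The function \eqref{e:y} is due to Bauschke, Wang, Wang and Xu. They prove its
convexity by differentiating the correction term in \eqref{e:Z} and then computing
$q''$ and $y''$. For twice differentiable functions, the link between convexity
and monotonicity of the Newton operator is classical; compare
\cite[Proposition~8.2]{BWWX}, and see \cite{BWWX2} for related characterizations
of subgradient projectors. What shortens the proof here is \eqref{e:Zug}, which
absorbs the correction term and reduces monotonicity of $Z$ to
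Fact~\ref{f:std}.

If $f''$ exists, as is assumed in \cite{BWWX}, then one needs only $g\geq0$ from
Fact~\ref{f:std}. Indeed, $g'=f'u'$, so \eqref{e:Zug} lets us replace
\eqref{e:mono} and \eqref{e:tan} by
$Z'=gf''/(f')^2\geq0$ and $y''=yZ'/(\Id-Z)^2\geq0$.
\end{remark}

The same inequalities also dispose of the hypothesis on $\bd D$.

\begin{corollary}\label{c:YY}
Whether or not $\bd D$ meets $C$, the operator $Z$ is the subgradient projector of
a convex function $y\colon\RR\to\RR$.
\end{corollary}

\begin{proof}
Put $y=f^+$ on $D$, and keep \eqref{e:y} on each half-line whose endpoint is not
in $C$. On a half-line with endpoint $d\in C$, say
$I=\left]d,+\infty\right[$, put $y=e^q$, where $q'=1/(\Id-Z)$ on $I$. The
argument above, with $I$ in place of $J$, shows that $y$ is convex on $I$ and that
$\Id-y/y'=Z$ there.

From $0=\theta(d)\leq f(d)\leq0$ we get $g(d)=0$, and we also have
$u(d)=d-\sqrt{2\rho/L}$. The first inequality in \eqref{e:mono} remains valid for
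$a=d$, and it shows that $Z\geq d$ on $I$. Hence $q'(x)\geq1/(x-d)$, so
$y(x)\to0=y(d)$ as $x\downarrow d$. Because $y\geq0$, the left slope at $d$ is at
most $0$ and the right slope is at least $0$. The pieces therefore join to a
convex function, which vanishes exactly on $C$ and satisfies $G_y=Z$.
\end{proof}

\begin{example}
Let $f\colon x\mapsto x^2-1$, with the best constants $L=2$ and $\rho=1$. Then
$D=C=[-1,1]$, so Corollary~\ref{c:YY} applies although Theorem~\ref{t:YY} does
not. Here $g=u=0$, and \eqref{e:Zug} on $\left]1,+\infty\right[$ together with
symmetry gives $Z=P_C=G_{d_C}$.
\end{example}

\begin{thebibliography}{9}

\bibitem{BWWX}
H.H.\ Bauschke, C.\ Wang, X.\ Wang, and J.\ Xu, On subgradient projectors,
\emph{SIAM Journal on Optimization} 25 (2015), 1064--1082; arXiv:1403.7135.

\bibitem{BWWX2}
H.H.\ Bauschke, C.\ Wang, X.\ Wang, and J.\ Xu, Subgradient projectors:
extensions, theory, and characterizations,
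\emph{Set-Valued and Variational Analysis} 26 (2018), 1009--1078.

\bibitem{Nesterov}
Yu.\ Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Pauwels}
B.\ Pauwels, \emph{Subgradient Projection Operators}, Master's memoir,
Universit\'e Pierre et Marie Curie, 2012; arXiv:1403.7237.

\bibitem{Phelps}
R.R.\ Phelps, \emph{Convex Functions, Monotone Operators and Differentiability},
second edition, Springer, 1993.

\bibitem{Polyak}
B.T.\ Polyak, Minimization of unsmooth functionals,
\emph{USSR Computational Mathematics and Mathematical Physics} 9 (1969), 14--29.

\bibitem{Xu}
J.\ Xu, \emph{Subgradient Projectors: Theory, Extensions and Algorithms}, thesis,
University of British Columbia, 2016.

\bibitem{YY}
M.\ Yamagishi and I.\ Yamada, A deep monotone approximation operator based on the
best quadratic lower bound of convex functions,
\emph{IEICE Transactions on Fundamentals} E91-A (2008), 1858--1866.

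\end{thebibliography}

\end{document}
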